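# The Cost of Accumulating Gradients in Optimizer Slots

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of accumulating $K$ microbatch gradients directly in the moment slots of an optimizer. BASIC (Pham et al., 2021) does this to avoid a gradient buffer, and accepts an inexact second moment in return. We show that $2K-1$ microbatch evaluations give the exact update of Adam, AdaFactor or Shampoo with no buffer. With one evaluation fewer, every exact deterministic method needs as much extra memory as a whole gradient, less a term that does not depend on the model size.

We then find the optimal error below this threshold, for independent Gaussian gradients and evaluation schedules chosen in advance. For centered isotropic gradients, $2K-n$ evaluations and $b$ free bits per weight, the optimal relative mean squared error is
$$\frac{n(n-1)}{K^2}\,4^{-b}.$$
The lower bound holds in every dimension and for every encoding of the slots. It is attained in the limit of many weights and high slot precision, by a code whose computation is unrestricted. Both statements extend to every quadratic statistic and every nonsingular covariance. At high rates, a one-pass buffer that ignores the slots is worse than the optimum by a factor of at least $(K+1)/3-o(1)$.

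## 1. Introduction

Large batches are usually processed as $K$ microbatches whose gradients are summed in a buffer. This buffer is as large as the model, about 11GB for the largest model of Pham et al. (2021). Their Section 4.2 removes it by adding each microbatch gradient to the moments that the optimizer already stores, called its *slots*. The first moment is linear and causes no difficulty. The second moment contains products of gradients from different microbatches, which are never in memory together, so it is approximated. Their Section 5 calls this a "necessary tradeoff".

This paper asks how far that method can be improved by evaluating some microbatches again, by keeping a few extra bits per weight, or by encoding the slots differently.

**Overview of our constructions.** The first-moment slot contains the running sum of the gradients, hidden under the old momentum $m_0$. Recomputation can cancel $m_0$ exactly (Section 4). Alternatively, a few bits can describe an approximation of $m_0$, which we call an *anchor* (Section 5). An ordinary buffer must round a changing sum after every microbatch. An anchor describes a vector that never changes, and so it avoids these repeated rounding errors.

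**Overview of our lower bounds.** A counting argument shows that the threshold for exactness is $2K-1$ evaluations, even if the examples are regrouped adaptively (Theorem 1). Our main result is a lower bound on the error for Gaussian gradients, together with a construction that matches it asymptotically, constant included (Theorems 3 and 4). The lower bound lets a method see every per-example gradient of the current microbatch. It therefore covers variance corrections computed across replicas, such as that of BASIC.

| Method | Evaluations | Free bits per weight | Relative error |
|---|---|---|---|
| Slot-only rules (BASIC, AdamA) | $K$ | $0$ | $\ge 1-\frac1K$ |
| Any ordinary buffer | $K$ | $b$ | $\ge \frac{K+1}{3}\left(1-\frac1K\right)4^{-b}e^{-K^24^{-b}}$ |
| Anchors | $K$ | $b$ | $\left(1-\frac1K\right)4^{-b}$, optimal |
| Anchors and recomputation | $2K-n$ | $b$ | $\frac{n(n-1)}{K^2}4^{-b}$, optimal |
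| Recomputation | $2K-1$ | $0$ | $0$, for all gradients |

**Table 1:** Results for Adam with centered isotropic Gaussian gradients and schedules chosen in advance, in the limit of many weights and high slot precision.

## 2. Related Work

**Accumulation without a buffer.** Gao et al. (2021) and Pham et al. (2021) split a contrastive gradient into microbatch contributions by caching the gradients of the embeddings. We study how these contributions are then accumulated. AdamA (Zhang et al., 2023) also accumulates in the slots, and replaces the square of the sum by the sum of squares. FORGE (Kukreja et al., 2026) fuses the optimizer into the backward pass, but keeps an accumulator for exact updates over several microbatches. We know of no earlier lower bound for accumulation in the slots.

**Catalytic computation.** Using occupied registers and later cancelling their contents goes back to Ben-Or and Cleve (1992) and Buhrman et al. (2014). Pyne et al. (2025) apply the idea to inner products. The closest results are those of Kaplan et al. (2026) and Becker et al. (2026), who compute the second frequency moment of a stream in three passes with catalytic memory. The former also rule out a restricted class of two-pass algorithms, and the latter show that catalytic memory does not help in one pass. We take two ideas from this literature: the cancellation in Section 4, and the observation that an occupied memory reveals little about the input.

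**Differences between our problem and catalytic streaming.** A catalytic memory must be restored, whereas the slots must end up holding the answer. This is why fewer than two passes suffice here. It is also why the slots help even in a single pass (Theorems 4 and 6). The results above do not give a trade-off between memory, recomputation and approximation error.

**Lossy computation of sums and products.** Cuff et al. (2009) study sums of Gaussian sources along a cascade. Yang et al. (2017) show that distortion accumulates along such a network, so that cut-set bounds are far from tight. Theorem 6 adapts their argument. Our anchors show that the cut-set bound becomes attainable at all times at once when an occupied accumulator is available. They combine coding with side information (Wyner and Ziv, 1976; Zamir et al., 2002) with successive refinement (Equitz and Cover, 1991), run in reverse. Ordentlich and Polyanskiy (2024) give rate-distortion limits for products of separately quantized matrices.

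## 3. Background on Accumulation in Optimizer Slots

A batch has $B=KM$ examples, where $M$ is the microbatch size and $K\ge2$. Their gradients are $g=(g_1,\dots,g_B)$, with $g_i\in\mathbb R^d$ and sum $s$. Logarithms are in base 2.

Let $Q:\mathbb R^d\to\mathbb R^p$ be a nonzero quadratic map. We write
$$Q(x,y)=(x^\top A_ly)_{l\le p},\qquad Q(x)=Q(x,x),$$
where the matrices $A_l$ are symmetric. Adam uses $Q(x)=x\odot x$. For a weight matrix with gradient $X$, AdaFactor uses the row and column sums of $X\odot X$, and Shampoo uses $(XX^\top,X^\top X)$. After the moments are decayed and rescaled, each optimizer performs the update
$$(m_0,v_0)\longmapsto\big(m_0+s,\ v_0+Q(s)\big).\tag{1}$$

**Schemes.** The initial slots $W=(m_0,v_0)$ lie in a finite set $\mathcal W\subset\mathbb R^d\times\mathbb R^p$. One example is the *fixed-point format* $(\delta\mathbb Z\cap[-R,R])^{d+p}$.

A scheme with $T$ evaluations has a random seed $\omega$, independent of $(W,g)$, and a *schedule* $I_1,\dots,I_T$. The schedule consists of sets of at most $M$ examples that together cover the batch. The scheme computes
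$$Z_0=f_0(W,\omega),\qquad Z_t=f_t\big(Z_{t-1},(g_i)_{i\in I_t},\omega\big),$$
and its output is $Z_T=(\hat m,\hat v)$. The maps $f_t$ are arbitrary measurable functions.

The scheme *uses $P$ bits* if each state $Z_t$ with $t<T$ lies in a fixed set of at most $2^P$ elements. These bits include the slots. The schedule is *oblivious* if it depends only on $\omega$, and *adaptive* if $I_t$ may depend on $Z_{t-1}$.

**Free memory.** A scheme is *lossless* if, for all $g$ and $\omega$, different initial slots give different outputs. Every exact scheme is lossless. The free memory of a lossless scheme is $S=P-\log|\mathcal W|$.

Other schemes can gain room by erasing digits of the old moments, and we count that room too. For $W$ uniform on $\mathcal W$ and independent of the random gradients, we define
$$S=\sup_{\omega}\ \max_{t<T}\ \big(P-H(Z_t\mid g)\big),\tag{2}$$
where the entropy is computed with the seed fixed. The two definitions agree for lossless schemes.

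## 4. Exact Accumulation with Recomputation

Let $c_1,\dots,c_K$ be the gradient sums of $K$ disjoint microbatches, and let $s_j=c_1+\dots+c_j$. Algorithm 1 evaluates $n$ microbatches once and the others twice, so $T=2K-n$. It accepts arbitrary estimates $\hat s_j$ of $s_j$, with $\hat s_0=s_0=0$.

| Phase | Microbatches | Update after each evaluation |
|---|---|---|
| 1 | $i=n+1,\dots,K$ | $v\leftarrow v-2Q(m,c_i)$ |
| 2 | $j=1,\dots,n$ | $v\leftarrow v+Q(c_j)+2Q(\hat s_{j-1},c_j)$, then $m\leftarrow m+c_j$ |
| 3 | $i=n+1,\dots,K$ | $v\leftarrow v+Q(c_i)+2Q(m,c_i)$, then $m\leftarrow m+c_i$ |

**Algorithm 1:** Accumulation in the slots. Between evaluations it stores $m$, $v$ and whatever is needed to form the estimates.

Put $r=s-s_n$. Phase 1 adds $-2Q(m_0,r)$ to $v$. Phase 3 telescopes to $2Q(m_0+s_n,r)+Q(r)$, so $m_0$ cancels. With perfect estimates, Phase 2 would telescope to $Q(s_n)$. Hence $\hat m=m_0+s$ and
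$$\hat v-v_0-Q(s)=2\sum_{j=2}^nQ(\hat s_{j-1}-s_{j-1},\,c_j).\tag{3}$$

For $n=1$ no estimates are needed and the error vanishes. For the three optimizers above, the updates then act on one layer at a time, so each layer's gradient can be released as soon as it is produced. The next theorem shows that not one evaluation can be removed.

**Theorem 1.**

*(a) Algorithm 1 with $n=1$ computes (1) exactly in $2K-1$ evaluations and stores only the slots. Suppose that $Q$ has integer coefficients, gradient entries lie in a fixed finite set of integers, and $\mathcal W=(\mathbb Z\cap[-R,R])^{d+p}$. Then it uses $\log|\mathcal W|+o(1)$ bits as $R\to\infty$.*

*(b) Suppose that some linear combination of the $A_l$ is positive definite, and let $\mathcal G\subset\mathbb R$ have $q$ elements. Consider a deterministic scheme, possibly adaptive, that is exact for all $W\in\mathcal W$ and all $g_i\in\mathcal G^d$. If $T\le2K-2$, then*
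$$P\ \ge\ \log|\mathcal W|+d\log q-2B\log(B+1).$$
*For a fixed schedule the last term can be omitted.*

*Proof.* See Appendix A.1. ∎

All three optimizers satisfy the hypothesis of (b), because $\|x\|^2$ is a linear function of their $Q(x)$. Take $d=3\cdot10^9$ and $B=65536$, as in the largest BASIC model, and $q=2^{32}$. Then $d\log q$ is the size of the entire buffer, and the subtracted term is below 0.3MB.

## 5. Approximate Accumulation with Anchors

During Phase 2 the first slot holds $m_0+s_j$. An anchor $a\approx m_0$ therefore gives the estimate $m-a$ of $s_j$. The slot already locates $m_0$ to within the size of $s_j$, so the leading digits of $a$ need not be stored.

**A scalar anchor.** Dithered modulo quantization gives a simple version of this idea, which needs no distributional assumption.

**Proposition 2.** *Consider Adam with exact arithmetic in the slots, and suppose that a bound $G\ge\|s\|_\infty$ is known. For every integer $b\ge1$, $K$ evaluations and $b$ extra bits per weight give the exact first moment and an unbiased second moment. The variance of each entry is at most $\frac{64}{45}G^4/(2^b-1)^2$, for all $K$ and $m_0$.*

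*Proof.* Work in one coordinate. Put $\Delta=2G/(2^b-1)$, and use the seed to draw $u$ uniformly from $[0,\Delta)$. Store $a=\lfloor(m_0+u)/\Delta\rfloor\bmod2^b$, and add all the microbatches to $m$. Then
$$m+u-(a+\tfrac12)\Delta\equiv s+\xi\pmod{2^b\Delta},$$
where $\xi$ is uniform on $[-\Delta/2,\Delta/2)$. Since $s+\xi\in[-2^{b-1}\Delta,2^{b-1}\Delta)$, this residue determines $s+\xi$.

Add $(s+\xi)^2-\Delta^2/12$ to $v$. This increment has mean $s^2$ and variance $s^2\Delta^2/3+\Delta^4/180$. The bound follows from $|s|\le G$ and $\Delta\le2G$. ∎

**Nested anchors.** A single anchor wastes bits early in the pass, when $s_j$ is small and the slot says more about $m_0$. To reach the optimal constant we arrange the anchors in a tree. We start from a leaf near $m_0$ and move to the parent after each microbatch. The anchor's error then grows at the same rate as $s_j$, and the number of bits needed to identify the anchor from the slot stays constant. Appendix A.3 gives the construction.

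## 6. The Roles of Free Memory and Recomputation

In this section the $g_i$ are independent $N(\mu,\Sigma)$ vectors with $\Sigma\succ0$, and $W$ is uniform on $\mathcal W$ and independent of them. Let $\gamma_1\ge\dots\ge\gamma_d\ge0$ be the eigenvalues of
$$\Gamma=\sum_{l=1}^p\big(\Sigma^{1/2}A_l\Sigma^{1/2}\big)^2 .$$
We define the relative error and the reverse water-filling function by
$$\mathrm{Err}=\frac{\mathbb E\|\hat v-v_0-Q(s)\|^2}{2B^2\operatorname{tr}\Gamma},\qquad
\rho(S)=\min_{b_k\ge0,\ \sum_kb_k\le S}\ \frac{\sum_k\gamma_k4^{-b_k}}{\operatorname{tr}\Gamma}.$$
When $\mu=0$, the denominator of $\mathrm{Err}$ is the total variance of $Q(s)$. A scheme that ignores the gradients and adds $\mathbb EQ(s)$ then has error 1.

**Theorem 3.** *Let $1\le n\le K$. For every $\mu$ and $\mathcal W$, every oblivious scheme with $2K-n$ evaluations and free memory $S$ satisfies*
$$\mathrm{Err}\ \ge\ \frac{n(n-1)}{K^2}\,\rho(S).$$
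*Suppose also that $n\ge2$, that the schedule does not depend on the seed, and that $\mathbb E_\omega\hat v=v_0+Q(s)$ for every input. Then $\rho(S)$ can be replaced by $\rho(S)/(1-\rho(S))$, which is infinite at $S=0$.*

*Proof.* See Appendix A.2. ∎

**Theorem 4.** *Let $1\le n\le K$, $\mu=0$, $d\ge81$ and $S\ge0$. For every $Q$ and $\Sigma$, and every fixed-point format with $\delta$ small enough and $R$ large enough, there is a lossless scheme with a fixed schedule of $2K-n$ evaluations, free memory at most $S+O_K(d^{7/8})$, and*
$$\mathrm{Err}\ \le\ \frac{n(n-1)}{K^2}\,\rho(S)+O_K(d^{-1/8}).$$
*The implied constants depend only on $K$. The first moment is computed by ordinary fixed-point addition.*

*Proof.* See Appendices A.3 and A.4. ∎

Suppose that $\Sigma=\sigma^2I$. Then $\Gamma=\sigma^4I$ for Adam and $\Gamma=2\sigma^4I$ for AdaFactor. For Shampoo on one weight matrix, $\Gamma$ is scalar because it commutes with orthogonal multiplication on the left and on the right. In these cases $\rho(bd)=4^{-b}$, which gives the formula in the abstract.

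Thus memory and recomputation contribute separate factors. Each free bit per weight divides the error by four, and evaluating half of the microbatches twice does about the same. With neither resource, the error is at least $1-1/K$. This is $7/8$ for the $K=8$ microbatches of the largest BASIC model. For centered gradients, (3) with $\hat s_j=0$ shows that the plain sum of squares already attains this value. No correction computed within microbatches can improve on it.

Definition (2) counts erased digits as free memory. Erasing digits causes an error of its own, so Theorem 3 also gives a bound in terms of physical memory alone.

**Corollary 5.** *Consider Adam with $\Sigma=\sigma^2I$ and a fixed-point format of step $\delta$. Suppose that an oblivious scheme uses $2K-n$ evaluations and $\log|\mathcal W|+bd$ bits, and that $(\hat m,g,\omega)$ determines $m_0$. Then $\varepsilon^2=\mathbb E\|\hat v-v_0-Q(s)\|^2/d$ satisfies*
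$$\varepsilon^2\Big(\frac{\varepsilon^2}{\delta^2}+\frac1{12}\Big)\ \ge\ \frac{n(n-1)M^2\sigma^4}{\pi e}\,4^{-b}.$$

*Proof.* See Appendix A.2. ∎

For $n\ge2$ and fixed $b$, this gives $\varepsilon=\Omega(\sqrt\delta)$ as $\delta\to0$. About half of the fractional digits of the second moment are lost, however the slots are encoded.

Finally, we compare with methods that do not read the slots. An *ordinary buffer scheme* makes $K$ oblivious evaluations and keeps a buffer of $bd$ bits, which starts empty. At each evaluation, both the new buffer and the increment to $v$ are functions of the old buffer, the current gradients and the seed. This class includes accumulators with any scalar or vector quantizer.

**Theorem 6.** *If $\mu=0$ and $\Gamma$ is scalar, every ordinary buffer scheme satisfies*
$$\mathrm{Err}\ \ge\ \frac{K+1}{3}\Big(1-\frac1K\Big)4^{-b}\exp\big(-K^24^{-b}\big).$$

*Proof.* See Appendix A.5. ∎

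When $4^b\gg K^2$, this exceeds the optimum of Theorem 4 by a factor close to $(K+1)/3$.

## 7. Limitations

**The optimal code is not efficient.** Theorem 4 uses a known covariance and very large codebooks. We do not charge for the seed, the program or the workspace inside an evaluation. Its purpose is to show that Theorem 3 is sharp. The methods of Theorem 1(a) and Proposition 2 are cheap to implement, but we have not tested them in floating point. The increment in Proposition 2 can be negative.

**Gradients are treated as black boxes.** A particular network may have structure, such as low-rank gradients, that our lower bounds do not cover. Independence and Gaussianity are modeling assumptions, and Theorem 3 does not cover adaptive schedules.

**We measure the error of one update.** We make no claim about its effect on a trained model. We also do not address batch normalization, the other source of inexactness in BASIC.

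## 8. Conclusion

An exact second moment does not require a gradient buffer, but without one it requires $2K-1$ evaluations. Below this threshold, for centered Gaussian gradients and oblivious schedules, the asymptotically optimal error is $n(n-1)\rho(S)/K^2$. The constructions attaining these limits use the first-moment slot as working memory for the second moment.

## Appendix A. Proofs

### A.1 The exact case

**Proof of Theorem 1.** (a) Exactness follows from (3). In the integer setting all increments are integers, since $2Q(x,y)=Q(x+y)-Q(x)-Q(y)$. Take $R$ to be an integer, and let the integer $h$ bound the entries of $Q(s)$ and of all partial sums. Store each entry of each slot modulo $2(R+h)+1$, using centered representatives. The first slot never wraps around. The second may wrap, but its final value is in range and is therefore correct. The excess memory is
$$(d+p)\log\frac{2(R+h)+1}{2R+1}\longrightarrow0.$$

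(b) There are at most $\Lambda=(B+1)^{2B}$ schedules. For a fixed schedule, take $\Lambda=1$. Some schedule $\pi$ is followed by at least a fraction $1/\Lambda$ of the inputs $(W,g)$.

Call an example *single* if $\pi$ evaluates it exactly once. Every other example is evaluated at least twice, so at least $2B-TM\ge2M$ examples are single. Hence two single examples are evaluated at different times $t<u$. Denote their gradients by $x$ and $y$, respectively. By averaging, we can fix all other gradients so that at least $|\mathcal W|q^{2d}/\Lambda$ triples $(W,x,y)$ follow $\pi$. Let $r$ be the sum of the fixed gradients.

For a state $z$, let $\mathcal X_z$ be the set of pairs $(W,x)$ whose run follows $\pi$ through time $t$ and reaches $z$. Let $\mathcal Y_z$ be the set of $y$ for which the run continued from $z$ follows the rest of $\pi$. The triples that follow $\pi$ form the disjoint union of the sets $\mathcal X_z\times\mathcal Y_z$. On each such set, the output depends only on $y$.

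Consider a nonempty $\mathcal X_z\times\mathcal Y_z$. For $(W,x),(W',x')\in\mathcal X_z$ and $y\in\mathcal Y_z$, exactness gives
$$v_0+Q(r+x+y)=v_0'+Q(r+x'+y).$$
Subtracting the same identity for $y'\in\mathcal Y_z$ yields $Q(x-x',y-y')=0$. So $x-x'$ and $y-y'$ are orthogonal for a fixed positive definite form. The affine hulls of the $x$'s and of the $y$'s therefore have dimensions summing to at most $d$.

An affine subspace of dimension $k$ projects injectively onto some $k$ coordinates, so it contains at most $q^k$ points of $\mathcal G^d$. Within $\mathcal X_z$, the vector $x$ determines $W$ through (1). Thus $|\mathcal X_z||\mathcal Y_z|\le q^d$. Summing over $z$ gives $2^Pq^d\ge|\mathcal W|q^{2d}/\Lambda$. ∎

### A.2 The general lower bound

Fix the seed, and hence the schedule. Write $E=\hat v-v_0-Q(s)$, and assume that $\mathbb E\|E\|^2<\infty$.

Let $t_1<\dots<t_\ell$ be the evaluations that contain single examples. Let $X_j$ collect the gradients of the $n_j\le M$ single examples at time $t_j$, and let $Y$ collect the gradients of all examples that are not single. Put $N_j=n_1+\dots+n_j$. As in A.1, $N_\ell\ge2B-TM=nM$.

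Let $x_j$ be the sum of $\Sigma^{-1/2}(g_i-\mu)$ over the gradients in $X_j$, and let $y_j=x_1+\dots+x_j$. Then $x_j\sim N(0,n_jI)$ and $s=r+\Sigma^{1/2}y_\ell$, where $r$ is a function of $Y$. With $\tilde Q(x,y)=Q(\Sigma^{1/2}x,\Sigma^{1/2}y)$, expanding the square gives
$$Q(s)=Q(r)+\sum_j\psi_j(X_j,Y)+C,\qquad C=2\sum_j\tilde Q(y_{j-1},x_j),\tag{4}$$
where $\psi_j=2Q(r,\Sigma^{1/2}x_j)+\tilde Q(x_j,x_j)$. For every fixed vector $u$,
$$\mathbb E\|\tilde Q(u,x_j)\|^2=n_j\,u^\top\Gamma u.\tag{5}$$
The summands of $C$ are orthogonal, so
$$V:=\mathbb E\|C\|^2=4\operatorname{tr}\Gamma\sum_jn_jN_{j-1}=2\operatorname{tr}\Gamma\Big(N_\ell^2-\sum_jn_j^2\Big)\ge2M^2n(n-1)\operatorname{tr}\Gamma.\tag{6}$$
The last step uses $\sum_jn_j^2\le MN_\ell$.

**Lemma 7.** *For every real $\alpha$, the vector $E_\alpha=\alpha(E+C)-C$ satisfies $\mathbb E\|E_\alpha\|^2\ge\rho(S)V$.*

*Proof.* Let $\mathcal F_j=\sigma(W,Y,X_1,\dots,X_j)$, and define
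$$D_j=\mathbb E[E_\alpha\mid\mathcal F_j]-\mathbb E[E_\alpha\mid\mathcal F_{j-1}].$$
By orthogonality of martingale differences, $\mathbb E\|E_\alpha\|^2\ge\sum_j\mathbb E\|D_j\|^2$.

Put $Z=Z_{t_j-1}$ and $U=(Z,Y)$, which is $\mathcal F_{j-1}$-measurable. The examples in $X_1,\dots,X_{j-1}$ are never evaluated again. So $\hat v$ is a function of $(U,X_j,\dots,X_\ell)$. By independence, its conditional expectations given $\mathcal F_j$ and $\mathcal F_{j-1}$ are both functions of $(U,X_j)$.

By (4), $E+C=\hat v-v_0-Q(r)-\sum_i\psi_i$. Hence, for some function $\phi_j$,
$$D_j=\phi_j(U,X_j)-2\tilde Q(y_{j-1},x_j).$$
Let $\zeta=y_{j-1}-\mathbb E[y_{j-1}\mid U]$. The variable $X_j$ is independent of $(U,y_{j-1})$, so
$$D_j-\mathbb E[D_j\mid U,X_j]=-2\tilde Q(\zeta,x_j).$$
Equation (5) now gives
$$\mathbb E\|D_j\|^2\ \ge\ 4n_j\,\mathbb E\,\zeta^\top\Gamma\zeta.\tag{7}$$

Since $y_{j-1}$ is a function of $g$ and is independent of $Y$,
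$$I(y_{j-1};U)=I(y_{j-1};Z\mid Y)\le H(Z\mid Y)-H(Z\mid g)\le P-H(Z\mid g)\le S.$$
For $j\ge2$, the coordinates of $y_{j-1}$ in an eigenbasis of $\Gamma$ are independent $N(0,N_{j-1})$ variables. Let $b_k$ be the mutual information between coordinate $k$ and $U$. Independence gives $\sum_kb_k\le S$. The Gaussian maximizes entropy at a given variance, so $\mathbb E\zeta_k^2\ge N_{j-1}4^{-b_k}$. Therefore
$$\mathbb E\,\zeta^\top\Gamma\zeta\ge N_{j-1}\,\rho(S)\operatorname{tr}\Gamma.$$
Insert this in (7), sum over $j$, and compare with (6). ∎

**Proof of Theorem 3.** Take $\alpha=1$ in Lemma 7, apply (6), and average over the seed.

Under the additional hypotheses, $C$ is a function of $g$ alone, and unbiasedness gives $\mathbb E\langle E,C\rangle=0$. Averaging Lemma 7 over the seed yields
$$\alpha^2\,\mathbb E\|E\|^2+(1-\alpha)^2V\ge\rho(S)V.$$
If $\rho(S)<1$, take $\alpha=1-\rho(S)$. If $\rho(S)=1$, then $\mathbb E\|E\|^2\ge(2/\alpha-1)V$ for all $\alpha>0$. Since $V>0$, the error cannot be finite. ∎

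**Proof of Corollary 5.** The left side of the claim increases with $\varepsilon$. So we may fix a seed whose error is at most the average, and redefine $\varepsilon$ accordingly. The output is a function of $(Z_t,g)$, and together with $g$ it determines $m_0$. Hence
$$H(Z_t\mid g)\ge\log|\mathcal W|-H(v_0\mid\hat v,g).$$

Suppose that an integer variable $J$ has an estimate $\hat J$ with mean squared error $a^2$. Adding independent uniform noise on $[-\frac12,\frac12]$ to $J$ and applying the Gaussian entropy bound gives $H(J\mid\hat J)\le\frac12\log\big(2\pi e(a^2+\frac1{12})\big)$. Apply this to the entries of $v_0/\delta$, estimated by $(\hat v-Q(s))/\delta$. By concavity,
$$S\le bd+\frac d2\log\Big(2\pi e\Big(\frac{\varepsilon^2}{\delta^2}+\frac1{12}\Big)\Big).$$
Theorem 3 gives $\varepsilon^2\ge2M^2\sigma^4n(n-1)4^{-S/d}$. Combining the two inequalities proves the claim. ∎

### A.3 Constructing the nested anchors

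We use the following theorem of Rogers (1963). There is an absolute constant $c\ge1$ such that, for $L\ge9$ and $1<\theta<L$, a ball of radius $\theta$ in $\mathbb R^L$ can be covered by at most $cL^{5/2}\theta^L$ unit balls.

**Lemma 8.** *For $L\ge9$ and $b>0$, there is a seeded procedure with labels of $bL+O_K(L^{3/4})$ bits that has the following property. Let $x\in\mathbb R^L$ be arbitrary and put $y_0=0$. Let $y_1,\dots,y_K$ be random vectors independent of the seed, where $y_j$ is always within distance $1/L$ of an $N(0,jI)$ vector.*

*The procedure computes label $j$ from label $j-1$, $x+y_{j-1}$ and $x+y_j$, where label $0$ is empty. From label $j$ and $x+y_j$ it computes $\hat y_j$. We have $\|\hat y_j\|^2\le3jL$ and, for every coordinate $k$,*
$$\mathbb E(\hat y_{j,k}-y_{j,k})^2\le j4^{-b}+O_K(L^{-1/4}).$$
*The implied constants do not depend on $b$ or $x$.*

*Proof.* Set
$$\lambda=\frac1{4^b-1},\qquad\eta=L^{-1/4},\qquad\tau_j^2=j\lambda L,\qquad\bar\tau_j^2=(1+2\eta)\,j(1+\lambda)L.$$

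*The tree.* For $1\le j<K$, cover the ball of radius $\tau_{j+1}$ about the origin by balls of radius $\tau_j$. Let $\mathcal U_j$ be the ordered set of their centers, chosen so that $|\mathcal U_j|\le cL^{5/2}(\tau_{j+1}/\tau_j)^L$.

The seed consists of a uniformly random orthogonal matrix $O$ and an independent homogeneous Poisson process on $\mathbb R^L$. The process has on average $L$ points in a ball of radius $\tau_K$. Its points are the nodes of level $K$. A node of level $j+1$ at position $a$ has children at $a+Ou$, for $u\in\mathcal U_j$. A node is identified by its whole ancestry.

The nodes of level $j$ form $\prod_{i=j}^{K-1}|\mathcal U_i|$ translates of the Poisson process. So their expected number in any fixed ball of radius $\bar\tau_j$ is at most
$$\Lambda:=L(cL^{5/2})^K(\bar\tau_j/\tau_j)^L=L(cL^{5/2})^K(1+2\eta)^{L/2}\,2^{bL}.\tag{8}$$

*The anchors.* Let $a_K$ be the Poisson point nearest to $x$. Let $a_j$ be the child of $a_{j+1}$ nearest to $x$, with ties broken by the order of $\mathcal U_j$. The event $\mathcal A=\{\|x-a_K\|\le\tau_K\}$ has probability $1-e^{-L}$. On this event, $\|x-a_j\|\le\tau_j$ for every $j$.

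Put $\xi_j=(x-a_j)\mathbf 1_{\mathcal A}$. An orthogonal transformation about $x$ preserves the law of the tree, so the law of $\xi_j$ is orthogonally invariant. Consequently
$$\mathbb E\xi_j=0,\qquad\mathbb E\,\xi_j\xi_j^\top\preceq j\lambda I.\tag{9}$$
Also $\xi_j$ is independent of $y_j$.

*The labels.* List the nodes of level $j$ within distance $\bar\tau_j$ of $x+y_j$, in lexicographic order of their ancestry. Label $j$ is the position of $a_j$ in this list. It is instead a failure symbol $\bot$ if $\mathcal A$ fails, if an earlier label is $\bot$, if $a_j$ is not in the list, or if the list has more than $L\Lambda$ entries. By (8), a label takes $bL+O_K(L^{3/4})$ bits.

Label 1 can be computed because $x=x+y_0$ is available. For $j\ge2$, a valid label $j-1$ and the vector $x+y_{j-1}$ identify $a_{j-1}$, and hence its parent $a_j$.

Set $\hat y_j=(x+y_j-a_j)/(1+\lambda)$ if label $j$ is valid, and $\hat y_j=0$ otherwise. Then $\|\hat y_j\|^2\le\bar\tau_j^2/(1+\lambda)^2\le3jL$.

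*The probability of failure.* By Chebyshev's inequality, $\|y_j\|^2\le(1+\eta)jL$ except with probability $O_K(L^{-1/2})$. Given such a $y_j$, (9) implies
$$\Pr\big[2\langle y_j,\xi_j\rangle>\eta j(1+\lambda)L\big]\le\frac{8j^2\lambda L}{\eta^2j^2(1+\lambda)^2L^2}\le2L^{-1/2}.$$
Outside these events, $\|y_j+\xi_j\|\le\bar\tau_j$, so on $\mathcal A$ the node $a_j$ is in the list. The center $x+y_j$ is independent of the seed. By (8) and Markov's inequality, the list is too long with probability at most $1/L$. A union bound shows that some label is $\bot$ with probability $O_K(L^{-1/2})$.

*The error.* If label $j$ is valid, then $\hat y_j-y_j=(\xi_j-\lambda y_j)/(1+\lambda)$. By (9), this case contributes at most
$$\frac{j\lambda+\lambda^2\,\mathbb Ey_{j,k}^2}{(1+\lambda)^2}\le\frac{j\lambda}{1+\lambda}+O_K(1/L)=j4^{-b}+O_K(1/L).$$
Otherwise the error is $-y_j$. Since $\mathbb Ey_{j,k}^4=O_K(1)$, the Cauchy–Schwarz inequality bounds this contribution by $O_K(L^{-1/4})$. ∎

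### A.4 Combining anchors with recomputation

**Proof of Theorem 4.** We first use real arithmetic, and then pass to fixed point.

*Allocating the bits.* Condition on $W$. In an eigenbasis of $\Gamma$, put $x=(M\Sigma)^{-1/2}m_0$ and $y_j=(M\Sigma)^{-1/2}s_j$, so that $y_j\sim N(0,jI)$. Phase 1 leaves $m$ unchanged. At step $j$ of Phase 2, the slot therefore supplies $x+y_{j-1}$ before its update and $x+y_j$ after it, as Lemma 8 requires.

Let $b_1\ge\dots\ge b_d$ attain the minimum defining $\rho(S)$. Split the coordinates into consecutive blocks of length $L=\lfloor\sqrt d\rfloor$. Fewer than $L$ coordinates remain at the end, and we estimate them by zero. They carry at most a fraction $L/d$ of $\operatorname{tr}\Gamma$.

Apply Lemma 8 to block $h$ at the rate $\beta_h=\min\{b_{(h-1)L+1},\log d\}$. If $\beta_h=0$, estimate the block by zero. For $h\ge2$, $L\beta_h$ is at most the sum of the $b_k$ over block $h-1$. So the labels occupy at most
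$$S+L\log d+\frac dL\,O_K(L^{3/4})=S+O_K(d^{7/8})$$
bits. Every coordinate $k$ of block $h$ satisfies $4^{-\beta_h}\le4^{-b_k}+d^{-2}$. Hence
$$\mathbb E\,(\hat y_j-y_j)^\top\Gamma(\hat y_j-y_j)\le\big(j\rho(S)+O_K(d^{-1/8})\big)\operatorname{tr}\Gamma.\tag{10}$$

*The error.* Run Algorithm 1 with $\hat s_j=(M\Sigma)^{1/2}\hat y_j$. The vector $c_j$ is centered and independent of $W$, the seed and $c_1,\dots,c_{j-1}$. So the summands in (3) are orthogonal, and
$$\mathbb E\|\hat v-v_0-Q(s)\|^2=4M^2\sum_{j=1}^{n-1}\mathbb E\,(\hat y_j-y_j)^\top\Gamma(\hat y_j-y_j).$$
Inserting (10) and dividing by $2B^2\operatorname{tr}\Gamma$ gives the stated error.

*Rounding.* In the rest of the proof, constants may depend on $d,p,Q,\Sigma,B$, but not on $R$, $W$ or $\delta\le1$. Round each $c_i$ to a vector $\tilde c_i\in(\delta\mathbb Z)^d$, and run the same algorithm on the rounded vectors. For small $\delta$, their whitened partial sums meet the tolerance $1/L$ of Lemma 8. So (10) holds for them.

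Identity (3) now holds for the rounded vectors. Replace $\tilde c_j$ by $c_j$ in the second argument on its right side, and replace $Q(\sum_i\tilde c_i)$ by $Q(s)$ on its left side. Both changes are $O(\delta)$ in $L^2$, because the estimates are bounded. After these changes the calculation above applies. Rounding each increment of $v$ to the grid contributes a further $O(\delta)$.

*Overflow.* Let $\kappa=1/(d+p)$. Store each slot entry with wraparound on the grid $\delta\mathbb Z\cap[-(1+\kappa)R,(1+\kappa)R]$. For large $R$, this enlargement costs at most two bits in total. If a wraparound leaves a label pointing outside its list, treat that label as $\bot$.

By (3) and the bound on the estimates, there is a constant $C_0$ such that $C_0(1+\sum_i\|c_i\|^2)$ bounds all partial sums and the total increment of $v$ in the computation without wraparound. When this quantity is at most $\kappa R$, the first slot never wraps, and the second slot ends at the correct value. The opposite event has probability $e^{-\Omega(R)}$, and on it the error is $O(R+\|s\|^2)$. Its contribution vanishes as $R\to\infty$.

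Finally, fix $g$ and the seed. The first slot is cyclically shifted by an amount that does not depend on $W$. The second is cyclically shifted by an amount that depends on $W$ only through $m_0$. Thus the scheme is lossless, and its free memory is the length of the labels plus at most two bits. ∎

### A.5 The special case of ordinary buffers

**Proof of Theorem 6.** Fix the seed. The schedule partitions the batch into $K$ microbatches, with gradients $X_j$ and sums $c_j$. Put $x_j=(M\Sigma)^{-1/2}c_j$ and $y_j=x_1+\dots+x_j$. Let $U_j$ be the buffer after evaluation $j$, and define
$$\hat y_j=\mathbb E[y_j\mid U_j],\qquad\Delta_j=\mathbb E\|y_j-\hat y_j\|^2/d.$$
The increments before evaluation $j$ are determined by $X_1,\dots,X_{j-1}$. The remaining increments are functions of $(U_{j-1},X_j,\dots,X_K)$. So the derivation of (7) applies with $U=U_{j-1}$. Since $\Gamma$ is scalar, it gives
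$$\mathrm{Err}\ge\frac2{K^2}\sum_{j=1}^{K-1}\Delta_j.\tag{11}$$

We bound $\Delta_j$ by the method of Yang et al. (2017). Let
$$w_j=\hat y_{j-1}+x_j=\mathbb E[y_j\mid U_{j-1},X_j].$$
The buffer $U_j$ is a function of $(U_{j-1},X_j)$ and has $bd$ bits. Write $h$ for differential entropy in nats. Orthogonality and the Gaussian entropy bound give
$$\Delta_j-\Delta_{j-1}=\frac{\mathbb E\|w_j-\hat y_j\|^2}{d}\ge\frac{e^{2h(w_j)/d}}{2\pi e}\,4^{-b}.$$

Both $w_j$ and $y_j$ arise by adding independent standard Gaussian noise, to $\hat y_{j-1}$ and $y_{j-1}$ respectively. By convexity of relative entropy, $\mathrm{KL}(w_j\,\|\,y_j)\le d\Delta_{j-1}/2$. On the other hand, $y_j\sim N(0,jI)$ and $\mathbb E\|w_j\|^2=d(j-\Delta_{j-1})$, so
$$\mathrm{KL}(w_j\,\|\,y_j)=\frac d2\ln(2\pi ej)-\frac{d\Delta_{j-1}}{2j}-h(w_j).$$
It follows that $h(w_j)\ge\frac d2\ln(2\pi ej)-d\Delta_{j-1}$, and therefore
$$\Delta_j-\Delta_{j-1}\ge j\,4^{-b}e^{-2\Delta_{j-1}}.\tag{12}$$

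We claim that, for $j<K$,
$$\Delta_j\ge\tfrac12j(j+1)\,4^{-b}\exp(-K^24^{-b}).$$
This is immediate if $\Delta_j\ge\frac12K^24^{-b}$. Otherwise $2\Delta_i<K^24^{-b}$ for all $i\le j$, because $\Delta_i$ is nondecreasing, and summing (12) proves the claim.

Substituting in (11) and using $\sum_{j<K}j(j+1)=(K-1)K(K+1)/3$ completes the proof. ∎
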